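# Beating the Cutting-Plane Query Bound for Convex Minimization Over the Convexified Joint Numerical Range

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of a convex function over the convex hull of the joint numerical range of $d$ Hermitian matrices. Cost is measured only in queries, each of which multiplies one vector by all $d$ matrices. Suppose that the function is 1-Lipschitz in a norm whose unit ball contains the range. Cutting planes and the Lanczos method then reach accuracy $\varepsilon$ with $d/\sqrt\varepsilon$ queries, up to logarithms. For every fixed $\eta>0$, we give a randomized subspace method that needs only $d^{3/4+\eta}/\sqrt\varepsilon$ queries, again up to logarithms. We also prove a lower bound of order $\sqrt{d/\varepsilon}$ for small $\varepsilon$ and large matrices. The bounds agree up to logarithms at fixed small accuracy, where the complexity is $\sqrt d$. They also agree for maxima of positive semidefinite forms at fixed small relative accuracy, where the complexity is $\sqrt{d\kappa}$ for a condition number $\kappa$. In general, a gap between the exponents $1/2$ and $3/4$ remains.

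## 1 Introduction

Let $A_1,\dots,A_d$ be $n$-by-$n$ Hermitian matrices and let $F:\mathbb R^d\to\mathbb R$ be convex. This paper concerns the problem

$$F_*=\min_{y\in\operatorname{conv}W}F(y),\qquad W=\big\{(x^HA_1x,\dots,x^HA_dx):\ \|x\|_2=1\big\}.\tag{1}$$

The points of $\operatorname{conv}W$ are the vectors $\rho(X)=(\operatorname{tr}A_1X,\dots,\operatorname{tr}A_dX)$, where $X$ is a *density matrix*, that is, $X\succeq0$ and $\operatorname{tr}X=1$. If the joint numerical range $W$ is convex, as it always is for $d=2$, then (1) is a problem over $W$ itself. Examples include the Crawford number, the relaxation of multicast beamforming with $d$ receivers, and semidefinite feasibility problems with $d$ constraints and fixed trace.

For $d=2$, Lu [1] proposed sequential subspace searching as a replacement for the repeated computation of supporting hyperplanes of $W$. In the experiments of [1], the whole minimization costs about as much as one Hermitian eigenvalue problem. The treatment of $d$-tuples was left for future work. This raises two questions. How many eigenvalue problems is (1) worth when $d$ grows? Can subspace searching be provably cheaper than sampling supporting hyperplanes?

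The best general bound that we know comes from supporting hyperplanes. A cutting-plane method uses $\widetilde O(d)$ of them [2], and the Lanczos method finds each one in $\widetilde O(\varepsilon^{-1/2})$ steps [3]. The total is $\widetilde O(d/\sqrt\varepsilon)$, and black-box convex minimization cannot avoid the factor $d$ in general [4]. For the particular function $F(y)=\max_iy_i$, first-order methods need $\widetilde O(\varepsilon^{-5/2})$ products [5, 6]. Their independence of $d$ relies on the geometry of the simplex; see the discussion in [7]. Subspace methods for eigenvalue optimization are known to converge superlinearly near a nondegenerate solution [8, 9], which does not give a global operation count.

Our main result lowers the general bound to $\widetilde O(d^{3/4+\eta}/\sqrt\varepsilon)$ for every fixed $\eta>0$. It requires only that $F$ be 1-Lipschitz in some norm whose unit ball contains $W$. No smoothness, eigenvalue gap or rank condition is needed. We also show that order $\sqrt{d/\varepsilon}$ queries are necessary when $\varepsilon$ is small and $n$ is large. Thus, up to logarithms, problem (1) is worth between $d^{1/2}$ and $d^{3/4+\eta}$ Lanczos runs in the worst case. The exponent $1/2$ is attained at fixed accuracy, and for maxima of positive semidefinite forms at fixed relative accuracy. All these results count matrix-vector products only. The algorithms also evaluate integrals over convex bodies, and we make no claim about their running time.

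The method combines two devices. The first is a sequential subspace iteration that solves a long sequence of coarse problems, all of which share one budget of cutting planes. The second averages the coarse solutions into an accurate one, using blocks of about $\sqrt d$ vectors. This block size is the rank in the Barvinok–Pataki bound [10, 11].

Several ingredients are borrowed. Acceleration through mutually orthogonal gradients goes back to Nemirovski; see [12]. Our implicit step is a form of the gradient mapping for minimax problems [13], and turning a failed convexity test into progress follows an idea in [14]. We also use matrix multiplicative weights [15] and the deflated sketch of Hutch++ [16]. That sketch has recently appeared in an interior-point method for semidefinite programming [17]. The lower bound uses the Gaussian conditioning of [18].

Section 2 states the results and reduces (1) to a matrix inequality. Section 3 develops the subspace iteration, and Section 4 extends it to fine accuracy. Section 5 proves the lower bound, and Section 6 concludes.

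**Notation.** A *block* is a matrix with $n$ rows. We write $\langle U,V\rangle=\operatorname{tr}U^TV$, and $\|\cdot\|$, $\|\cdot\|_2$, $\|\cdot\|_1$ for the Frobenius, spectral and trace norms. We put $H(g)=\sum_ig_iA_i$. The letter $C$ denotes an absolute constant that may change between occurrences, and $\widetilde O$ hides powers of logarithms.

## 2 Query model and main results

A *query* at a vector $x$ returns $A_1x,\dots,A_dx$. The algorithm knows $F$ and the parameters in the theorems below, and it learns about the matrices only through queries. All other operations are exact and are not counted. One Lanczos step with $H(g)$ costs one query.

**Theorem 1** (General convex functions). *For every $\eta>0$ there is a constant $c$ with the following property. Let $F$ be convex and 1-Lipschitz in a known norm whose unit ball contains $W$. Let $\varepsilon,\delta\in(0,\frac12]$ and $L=\log(nd/(\varepsilon\delta))$. A randomized algorithm finds, with probability at least $1-\delta$, a density matrix $X$ with $F(\rho(X))\le F_*+\varepsilon$, using at most*

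$$c\,L^c\,\min\{d,1/\varepsilon\}^{\eta}\cdot\min\left\{\frac{d^{3/4}}{\sqrt\varepsilon},\ \frac{\sqrt d}{\varepsilon}\right\}$$

*queries.*

**Theorem 2** (Semidefinite forms). *Let $F(y)=\max_{g\in G}g^Ty$ for a compact convex set $G\subset\mathbb R^d$. Assume that $0\preceq H(g)\preceq I$ on $G$ and that $F_*\ge1/\kappa$. Let $\theta,\delta\in(0,\frac12]$ and $L=\log(nd\kappa/(\theta\delta))$. A randomized algorithm finds, with probability at least $1-\delta$, a density matrix $X$ with $F(\rho(X))\le(1+\theta)F_*$, using at most $(L/\theta)^C\sqrt{d\kappa}$ queries.*

**Theorem 3** (Lower bound). *There is an absolute constant $c$ such that the following holds for $d\ge2$ and for randomized adaptive algorithms that succeed with probability at least $2/3$.*

*(a) If $\varepsilon\le1/c$ and $n\ge(d/\varepsilon)^c$, the task of Theorem 1 requires at least $\sqrt{d/\varepsilon}/c$ queries in the worst case.*

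*(b) If $\kappa\ge c$, $\theta=1/100$ and $n\ge(d\kappa)^c$, the task of Theorem 2 requires at least $\sqrt{d\kappa}/c$ queries in the worst case.*

Separating real and imaginary parts preserves $W$ and the number of queries. We therefore work with real symmetric matrices from now on.

The upper bounds are proved through a feasibility problem. Let $G\subset\mathbb R^d$ be a convex body. Let $M(g)$ be a symmetric matrix that depends affinely on $g$, with $\|M(g)\|_2\le1$ on $G$. A query at $x$ returns $M(g)x$ for all $g$. The task is to find one of two certificates:

$$\text{a density matrix }X\text{ with }\langle M(g),X\rangle\le\varepsilon\text{ for all }g\in G,\tag{2}$$

$$\text{a point }g\in G\text{ with }M(g)\succeq-\varepsilon I.\tag{3}$$

**Lemma 1.** *The task of Theorem 1 reduces to $O(\log(1/\varepsilon))$ problems of the form (2)–(3), with dimension $d+1$ and accuracy $\varepsilon/20$.*

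*Proof.* Assume $F(0)=0$, let $\mathcal B$ be the unit ball, and let $\mathcal B^\circ$ be its polar. The set

$$G=\Big\{(g,\gamma):\ g\in\mathcal B^\circ,\ -3\le\gamma\le\min_{y\in\mathcal B}\big(F(y)-g^Ty\big)\Big\}$$

is a convex body, because the minimum is concave in $g$ and lies in $[-2,0]$. Taking subgradients shows that $F(y)=\max_G(g^Ty+\gamma)$ on $\mathcal B$.

For $t\in[-1,1]$, put $M(g,\gamma)=(H(g)+(\gamma-t)I)/5$. At accuracy $\varepsilon/20$, certificate (2) gives $F(\rho(X))\le t+\varepsilon/4$, and certificate (3) gives $F_*\ge t-\varepsilon/4$. Since $|F|\le1$ on $\mathcal B$, bisection on $t$ completes the proof. □

We approach (3) through intermediate problems. A *request at level $\lambda$* is a block $V$. An *answer with tolerance $\xi$* is a point $g\in G$ such that

$$M(g)\succeq-\tfrac\lambda2I\qquad\text{and}\qquad\langle V,(I+M(g)/\lambda)^{-1}V\rangle\le(1+\xi)\|V\|^2.\tag{4}$$

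A procedure that answers requests is always allowed to stop the whole computation with a certificate (2). The second condition in (4) will be handled through the identity

$$\min_U\big\{\langle U,SU\rangle+\lambda\|U-V\|^2\big\}=\lambda\|V\|^2-\lambda\langle V,(I+S/\lambda)^{-1}V\rangle,\qquad S\succ-\lambda I.\tag{5}$$

**Lemma 2.** *A request at level $2$ with $k$ columns can be answered with tolerance $0$ using $k$ queries.*

*Proof.* After querying $V$, we know the function

$$e_g(U)=2\langle U,M(g)V\rangle-\langle V,M(g)V\rangle+\|U-V\|^2.$$

It is affine in $g$ and strongly convex in $U$, and

$$\langle U,M(g)U\rangle\le e_g(U)\le\langle U,M(g)U\rangle+2\|U-V\|^2.$$

If $\min_Ue_g(U)\ge0$ for some $g$, this $g$ is an answer by (5). Otherwise, the minimax theorem gives a block $U$ with $e_g(U)<0$ on $G$. Then $UU^T/\|U\|^2$ satisfies (2). □

## 3 Sequential subspace searching with cuts

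This section proves the following result. Its essential feature is that $d$ is multiplied neither by the number of requests nor by the block size.

**Proposition 1.** *Let $\lambda,\xi\in(0,1]$ and $L=\log(nqkd/(\lambda\xi\varepsilon\delta))$. Any $q$ adaptively chosen requests at level $\lambda$, each with at most $k$ columns, can be answered with tolerance $\xi$ using*

$$O\big(L^2(qk+d)/\sqrt\lambda\big)$$

*queries in total, with probability at least $1-\delta$. If it is known that $M(g)\succeq-\frac\lambda2I$ on $G$, the term $d$ can be omitted.*

### 3.1 Weighted centroids

Fix an integer $m\ge2$. For a convex body $K$ and an affine function $f$ that is positive on $K$, define

$$v(K)=(\operatorname{vol}K)^{1/m},\qquad\|f\|_K=\Big(\int_Kf^m\Big)^{1/m},\qquad\omega_f=\frac{\int_Kf^{m-1}}{\|f\|_K^{m-1}},\qquad g_f=\frac{\int_Kg\,f(g)^{m-1}\,dg}{\int_Kf^{m-1}}.$$

We call $\omega_f$ the *weight* and $g_f$ the *centroid* of $f$. The derivative of $\|\cdot\|_K$ at $f$ in an affine direction $f'$ is $\omega_ff'(g_f)$.

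**Lemma 3.**

*(a) For every affine $f'>0$ on $K$, we have $\omega_ff'(g_f)\le\|f'\|_K$, with equality for $f'=f$.*

*(b) $v(K)/e\le\omega_f\le v(K)$.*

*(c) If $K'\subset K$ is closed and convex and $g_f\notin K'$, then $\|f\|_{K'}\le(1-e^{-4})^{1/m}\|f\|_K$.*

*Proof.* Part (a) and the upper bound in (b) are Hölder's inequality.

Let $\mu_j$ be the mean of $f^j$ over $K$. Berwald's inequality [19] states that $\big(\binom{d+j}{j}\mu_j\big)^{1/j}$ is nonincreasing in $j$. Since $\big(\prod_{i\le j}(d+i)\big)^{1/j}$ increases, $(\mu_j/j!)^{1/j}$ is also nonincreasing. Hence

$$\frac{\omega_f}{v(K)}=\frac{\mu_{m-1}}{\mu_m^{(m-1)/m}}\ge\frac{(m!)^{1/m}}m\ge\frac1e.$$

For (c), note that $f^{m-1}$ is log-concave on $K$. A halfspace containing the mean of a log-concave distribution has probability at least $1/e$ [20]. With $E=K\setminus K'$, Hölder's inequality and (b) give

$$v(K)\Big(\int_Ef^m\Big)^{\frac{m-1}m}\ge\int_Ef^{m-1}\ge\frac1e\int_Kf^{m-1}\ge\frac{v(K)}{e^2}\|f\|_K^{m-1}.$$

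Thus $\int_Ef^m\ge e^{-4}\int_Kf^m$. □

### 3.2 Subspace steps

We maintain a closed convex set $K$, initially $G$, that is kept from one request to the next. For a request $V$, normalized so that $\|V\|=1$, put

$$f_g(U)=\langle U,M(g)U\rangle+\lambda\|U-V\|^2+\lambda\xi.$$

By (5), a point $g$ with $M(g)\succeq-\frac\lambda2I$ is an answer if $f_g(U)\ge0$ for all $U$. We write $f(U)$ for the affine function $g\mapsto f_g(U)$.

The search subspace $\mathcal U$ starts as the span of the columns of $V$, and every vector placed in it is queried. Let $P$ be the orthogonal projector onto $\mathcal U^\perp$. The matrix

$$\widehat M(g)=M(g)+P\big(2I-M(g)\big)P$$

is then known, and $\widehat M(g)\succeq M(g)+P$. Define the *model* $\widehat f_g$ by replacing $M$ with $\widehat M$ in $f_g$. It agrees with $f_g$ on blocks whose columns lie in $\mathcal U$.

Whenever $\mathcal U$ is set or enlarged, we intersect $K$ with $\{g:\widehat M(g)\succeq0\}$. Thus $\widehat f_g$ is strongly convex and at least $\lambda\xi$ for $g\in K$. Later we will also impose cuts $x^TM(g)x\ge0$ for queried unit vectors $x$.

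We stop as soon as

$$\operatorname{vol}K<(\varepsilon/2)^d\operatorname{vol}G.\tag{6}$$

At that point a certificate (2) is available. Indeed, $K$ is defined by known affine inequalities $c(g)\ge0$, each with $c(g)\ge x^TM(g)x\ge-1$ on $G$ for a known unit vector $x$. If all these functions were at least $\varepsilon$ at some $g_0\in G$, then $K$ would contain $(1-\frac\varepsilon2)g_0+\frac\varepsilon2G$, contrary to (6). By compactness and the minimax theorem, some finite convex combination of them is below $\varepsilon$ on $G$. The same combination of the matrices $xx^T$ satisfies (2).

A *step* computes, without queries,

$$U_t=\arg\min_U\|\widehat f(U)\|_K,\qquad\varphi_t=\|\widehat f(U_t)\|_K,\qquad c_t=\|PU_t\|^2,$$

together with the weight $\omega_t$ and centroid $g_t$ of $\widehat f(U_t)$. To *execute* the step, we add to $\mathcal U$ the columns of $U_t$ and then those of the residual $r_t=\omega_t\nabla f_{g_t}(U_t)$. This costs at most $2k$ queries.

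The *current iterate* $U_{\rm cur}$ is the last executed $U_t$, initially $V$. We track the value $\Phi=\|f(U_{\rm cur})\|_K$. Each step has $\varphi_t\le\Phi$, and $\Phi$ never increases during a request.

**Lemma 4.** *Suppose that $\frac12\le v(K)\le1$ before and after the execution of a step. Then $\frac16\le\omega_t\le1$, the columns of $r_t$ are orthogonal to the previous $\mathcal U$, and $\|r_t\|^2\le36c_t$. After the execution, $\Phi\le\varphi_t-c_t/6$. Moreover, for all $U$,*

$$\omega_tf_{g_t}(U)\ge\varphi_t+\langle r_t,U\rangle+\omega_t\big\langle U-U_t,(M(g_t)+\lambda I)(U-U_t)\big\rangle.\tag{7}$$

*Proof.* The bounds on $\omega_t$ follow from Lemma 3(b). Optimality of $U_t$ gives $\nabla\widehat f_{g_t}(U_t)=0$, so

$$r_t=-2\omega_tP\big(2I-M(g_t)\big)PU_t.$$

This proves the claims about $r_t$.

Put $\beta=\omega_t\langle PU_t,(2I-M(g_t))PU_t\rangle\ge0$. Then $\omega_tf_{g_t}(U_t)=\varphi_t-\beta$ and $\langle r_t,U_t\rangle=-2\beta$. Expanding the quadratic $f_{g_t}$ at $U_t$ gives (7).

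On the new body $K'$, the function $f(U_t)$ is positive, and the old model satisfies $\widehat f(U_t)\ge f(U_t)+c_t$. By Lemma 3(a,b), applied to $f(U_t)$ on $K'$,

$$\varphi_t\ge\|f(U_t)+c_t\|_{K'}\ge\|f(U_t)\|_{K'}+c_t/6.\qquad\square$$

### 3.3 Certification and restarting

The last term in (7) can be negative. Testing every $M(g_t)$ by the Lanczos method would be too expensive, so we test only one average for every $w$ steps. The individual points $g_t$ are tested against a single block $Z$. Set

$$m=k+1,\qquad w=\Big\lceil\frac1{k\sqrt\lambda}\Big\rceil,\qquad\Lambda=w^{-2},\qquad s=\Big\lceil\frac{C_0}{w\sqrt\lambda}\Big\rceil,\qquad\zeta^2=\frac{\lambda^2\xi}s,$$

where $C_0$ is a sufficiently large absolute constant.

**Algorithm 1** (one phase of the search)

1. Rescale Lebesgue measure so that $\operatorname{vol}K=1$, and put $\tau=\Phi$. Repeat the following *stage*, lines 2–6, until $s$ stages have been useful.
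2. Put $\Pi=P$. Compute $w$ consecutive steps and execute all but the last.
3. Over these steps, form $\omega=\frac1w\sum\omega_t$ and $g=\sum\omega_tg_t/\sum\omega_t$.
4. Use the Lanczos method to find a unit vector $x$ with $x^TM(g)x\le\lambda_{\min}(M(g))+\lambda/2$. If $x^TM(g)x<0$, impose the cut given by $x$ and end the stage as *failed*.
5. Execute the last step. Compute $Z$ with $\|\nabla f_g(Z)+2\Lambda\Pi Z\|\le\zeta$, and add its columns to $\mathcal U$.
6. If the last term of (7) is negative at $U=Z$ for some step of this stage, the stage has *failed*. Otherwise it is *useful*.
7. After $s$ useful stages, return the mean of their points $g$.

We *abandon* the phase as soon as $v(K)<\frac12$. If a step has $\varphi_t<\tau/2$, we execute that step and also abandon the phase. A new phase then starts from the present $K$, $\mathcal U$ and $U_{\rm cur}$. Note that $\tau\ge\lambda\xi$ in every phase.

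With a random start, line 4 takes $O(L/\sqrt\lambda)$ queries [3]. We choose the constant so that all Lanczos runs succeed with probability at least $1-\delta$, and assume that they do. In line 5, therefore, $M(g)\succeq-\frac\lambda2I$.

Line 5 asks for an approximate solution of

$$(M(g)+\lambda I+\Lambda\Pi)Z=\lambda V.$$

The action of this matrix on $\ker\Pi$ is already known. Its Schur complement on the range of $\Pi$ has spectrum in $[\Lambda,3]$ and can be applied with one query. Chebyshev iteration thus computes $Z$ with $O(Lkw)$ queries.

**Lemma 5.** *A phase that is not abandoned returns an answer to the request.*

*Proof.* Consider a useful stage. Let $U_0$ and $\Phi_0$ be the iterate and value at its start, and let $\Delta$ be the decrease of $\Phi$ during the stage. Put

$$u^2=\Lambda\|\Pi Z\|^2,\qquad\Delta'=\Delta+\zeta^2/\lambda.$$

By Lemma 4, the residuals of the stage are mutually orthogonal and have columns in the range of $\Pi$. Their mean therefore has squared norm at most $216\Lambda\Delta$. Each $\varphi_t$ is at least $\Phi_0-\Delta$ and at least $\tau/2$. Averaging (7) at $Z$ gives

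$$\omega f_g(Z)\ge\max\{\Phi_0-\Delta,\ \tau/2\}-15u\sqrt\Delta.\tag{8}$$

On the other hand, Lemma 3(a) gives $\omega f_g(U_0)\le\Phi_0$. Expand $f_g(U)+\Lambda\|\Pi U\|^2$ at $Z$, where its gradient has norm at most $\zeta$. Since $\Pi U_0=0$, we obtain

$$f_g(U_0)\ge f_g(Z)+2u^2+\tfrac\lambda4\|U_0-Z\|^2-\zeta^2/\lambda.$$

Together with (8) and $\frac16\le\omega\le1$, this yields

$$u^2+\lambda\|U_0-Z\|^2\le C\Delta',\qquad f_g(Z)\ge\tau/2-C\Delta'.\tag{9}$$

The point $g$ belongs to the body $K$ at the start of the stage. Hence $\lambda\|U_0-V\|^2\le f_g(U_0)\le6\tau$. As $\Delta'\le2\tau$, it follows that

$$\lambda\|Z-V\|^2\le C\tau.\tag{10}$$

Let $b=-2\Lambda\Pi Z$. Then $\|b\|^2\le C\Lambda\Delta'$, $\langle b,Z\rangle\le0$ and $\langle b,V\rangle=0$. By strong convexity of $f_g$ and (9), every $U$ satisfies

$$f_g(U)\ge\tau/2-C\Delta'+\langle b,U-V\rangle+\tfrac\lambda4\|U-Z\|^2.$$

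For $0<\sigma\le\frac18$, the last term is at least $\sigma\lambda\|U-V\|^2-2\sigma\lambda\|Z-V\|^2$. By (10), a small absolute constant $\sigma$ gives

$$f_g(U)\ge\tau/4-C\Delta'+\langle b,U-V\rangle+\sigma\lambda\|U-V\|^2.\tag{11}$$

Now average (11) over the $s$ useful stages. Their blocks $b$ are mutually orthogonal: the columns of each are orthogonal to $\mathcal U$ before its stage and lie in $\mathcal U$ afterwards. Also $\sum\Delta'\le2\tau$. Minimizing over $U$, we find for the returned point $\bar g$ that

$$\min_Uf_{\bar g}(U)\ge\tau\Big(\frac14-\frac Cs-\frac{C\Lambda}{\lambda s^2}\Big).$$

This is nonnegative for large $C_0$, because $s\ge C_0/2$ and $\Lambda/(\lambda s^2)\le C_0^{-2}$. Finally, $M(\bar g)\succeq-\frac\lambda2I$, since this holds for each point in the mean. □

### 3.4 The number of queries

*Proof of Proposition 1.* We first bound the number of failed stages in a phase. The values $\varphi_t$ are nonincreasing. After an executed step this follows from Lemma 4. After an unexecuted step, the model is unchanged and $K$ has only shrunk.

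A failed stage removes one of its centroids $g_t$ from $K$. In line 4 this follows by averaging. In line 6 it follows because the columns of $Z-U_t$ lie in $\mathcal U$, and $\langle Z-U_t,M(g_t)(Z-U_t)\rangle<0$.

At the next step, the model at $U_t$ is either unchanged or replaced by the smaller function $f(U_t)$. By Lemma 3(c), the next value $\varphi$ is at most $(1-e^{-4})^{1/m}\varphi_t$. Thus a phase has at most $40m$ failed stages.

Each failed stage costs $O(L/\sqrt\lambda)$ queries. For a failure in line 4, use $k(w-1)\le1/\sqrt\lambda$. A failure in line 6 requires $w\ge2$, since otherwise $g_t=g$; in that case $kw\le2/\sqrt\lambda$. Every other stage costs $O(Lkw)$. Consequently, a phase costs

$$O\big(Lm/\sqrt\lambda+sLkw\big)=O\big(Lk/\sqrt\lambda\big).$$

To count phases, fix one normalization of volume. Every abandoned phase at least halves $\Phi\,v(K)$. This product is at most $2v(K)^2$ when a request begins, and it is always at least $\lambda\xi\,v(K)^2$. The changes in $\log v(K)$ telescope over the requests. By (6), the total number of phases is

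$$O\Big(q\log\frac2{\lambda\xi}+\frac dm\log\frac2\varepsilon\Big).$$

With $m=k+1$, this proves the first assertion.

If $M(g)\succeq-\frac\lambda2I$ on $G$, omit line 4. No stage can then fail, so we may take $m=d+1$ without increasing the cost of a phase. This proves the second assertion. □

## 4 Extension to fine levels

We next answer a request at a fine level by averaging answers at a coarser one. A matrix exponential enforces the first condition in (4). The following form of the Hutch++ estimate [16] replaces that exponential by a block of about $\sqrt d$ columns.

**Lemma 6.** *Let $J$ be symmetric, let $E=J^2$, and let $\theta,\delta\in(0,\frac12]$. Fix $N$ symmetric matrices $B$ with $\|B\|_2\le1$. There is*

$$p=O\big(\theta^{-1}\sqrt{\log(N/\delta)}+\log(1/\delta)\big)$$

*such that $O(p)$ products with $J$ produce a random block $Y$ with at most $3p$ columns and the following property. With probability at least $1-\delta$, we have $\|Y\|^2\le2\operatorname{tr}E$ and*

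$$|\langle E-YY^T,B\rangle|\le\theta\operatorname{tr}E$$

*for all $N$ matrices. The construction does not use these matrices.*

*Proof.* See Appendix A. □

**Proposition 2.** *Let $0<\mu\le2$, and let $a$, $\xi$ and an integer $R$ satisfy*

$$R\ge a\ge2+2\log(2an/\xi),\qquad11R\xi\le1.$$

*Put $\lambda=a\mu/R$. A request at level $\lambda$ with $k$ columns can be answered with tolerance $11R\xi$, with probability at least $1-\delta$, from $R$ answers at level $\mu$ with tolerance $\xi$. The requests at level $\mu$ have at most $k+k_0$ columns, where*

$$k_0=O\big(R\sqrt d\,\log(2R/(\mu\delta))\big).$$

*The reduction uses $O(aR(k+k_0)/\sqrt\lambda)$ further queries.*

*Proof.* Let $V$ be the request, with $\|V\|=1$. Given answers $g_1,\dots,g_r$, define

$$S_r=\frac1\mu\sum_{i\le r}M(g_i),\qquad U_r=(I+S_r/a)^{-1}V,\qquad E_r=\frac\xi n\exp\Big(-S_r-\frac rRI\Big),$$

and put $\Psi_r=a\langle V,U_r\rangle+\operatorname{tr}E_r$. We prove by induction that

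$$S_r\succeq-\tfrac a2I,\qquad\Psi_r\le a+\xi+10ar\xi\le2a.\tag{12}$$

Both statements hold for $r=0$.

*The next request.* Using polynomials in $S_r$, form a block $\widetilde U$ and a symmetric operator $J$ such that, with $\widetilde E=J^2$,

$$\|\widetilde U\widetilde U^T-U_rU_r^T\|_1\le\xi,\qquad\|\widetilde E-e^{-1/R}E_r\|_1\le\xi.$$

The spectrum of $S_r$ lies in $[-a/2,a/\lambda]$, and uniform accuracy $e^{-O(a)}$ suffices. Degree $O(a/\sqrt\lambda)$ is therefore enough. For the inverse, this follows from Chebyshev iteration. For the exponential, it follows because $e^{-x}$ can be approximated on $[0,\ell]$ within $e^{-a}$ in degree $O(\sqrt{a\ell}+a)$ [21].

Call $g\in G$ *admissible* if $M(g)\succeq-\frac\mu2I$, and put $T(g)=(I+M(g)/\mu)^{-1}$. For admissible points,

$$\|T(g)-I\|_2\le1,\qquad\|T(g)-T(g')\|_2\le\tfrac4\mu\|M(g)-M(g')\|_2.$$

The matrices $M(g)$ lie in the unit ball of a space of dimension at most $d+1$. Hence the admissible ones have a $\mu/(24R)$-net of size $(CR/\mu)^{d+1}$. Apply Lemma 6 on this net, with $\theta=1/(2R)$ and failure probability $\delta/R$. It gives a block $Y$ with at most $k_0$ columns such that $\|Y\|^2\le2\operatorname{tr}\widetilde E$ and

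$$|\langle\widetilde E-YY^T,T(g)-I\rangle|\le\operatorname{tr}\widetilde E/R\qquad\text{for every admissible }g.\tag{13}$$

Let $g_{r+1}$ answer the request $[\widetilde U,Y]$, and write $T=T(g_{r+1})$. By (12), this request has squared norm at most $4a+7$. Thus

$$\langle\widetilde U,(T-I)\widetilde U\rangle+\langle Y,(T-I)Y\rangle\le(4a+7)\xi.\tag{14}$$

*The induction step.* We have $S_{r+1}\succ-aI$ and $S_r+aI\succeq I$. The function $\langle U,S_rU\rangle+a\|U-V\|^2$ therefore exceeds its minimum by at least $\|U-U_r\|^2$. Add $\langle U,M(g_{r+1})U\rangle/\mu$, minimize over $U$, and use (5). This gives

$$a\langle V,U_{r+1}\rangle\le a\langle V,U_r\rangle+\langle U_r,(T-I)U_r\rangle.$$

Next, use the Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$, the bound $e^{-x}\le(1+x)^{-1}$ for $x>-1$, and (13):

$$\operatorname{tr}E_{r+1}\le e^{-1/R}\langle E_r,T\rangle\le\operatorname{tr}E_r+\langle Y,(T-I)Y\rangle+4\xi.$$

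Here $(1+1/R)e^{-1/R}\le1$ absorbs the sketching error. Adding the two estimates and using (14), we obtain

$$\Psi_{r+1}\le\Psi_r+(4a+12)\xi\le\Psi_r+10a\xi.$$

In particular, $\operatorname{tr}E_{r+1}\le2a$, so

$$\lambda_{\min}(S_{r+1})\ge-1-\log(2an/\xi)\ge-a/2.$$

This proves (12).

Return $\bar g=\frac1R\sum_ig_i$. Since $M(\bar g)/\lambda=S_R/a$, statement (12) implies (4) with tolerance $11R\xi$. □

*Proof of Theorem 1.* By Lemma 1, it suffices to solve (2)–(3). Let $h=\lceil3/(2\eta)\rceil$. Constants in this proof may depend on $h$. Set

$$\lambda_0=\begin{cases}\varepsilon\sqrt d,&\varepsilon\le d^{-1/2},\\2,&\varepsilon>d^{-1/2},\end{cases}\qquad B=\lambda_0/\varepsilon.$$

Then $1\le B\le2\min\{\sqrt d,1/\varepsilon\}$. Take $a$ to be a sufficiently large multiple of $L$, and put

$$R=\lceil aB^{1/h}\rceil,\qquad\lambda_j=\lambda_0(a/R)^j,\qquad\xi_j=(11R)^{j-h}.$$

Proposition 2 applies between consecutive levels. Since $\lambda_h\le\varepsilon$, an answer to any one-column request at level $\lambda_h$ satisfies (3).

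The recursion makes $R^{h-j}$ requests at level $\lambda_j$, each with at most $k=O(RL\sqrt d)$ columns. The additional queries of Proposition 2 total

$$O\Big(\sum_{j=1}^h\frac{R^{h-j}\,aRk}{\sqrt{\lambda_j}}\Big)=O\Big(\frac{aR^{h+1/2}k}{\sqrt{\lambda_0}}\Big).$$

Answer the $R^h$ requests at level $\lambda_0$ by Proposition 1 in the first case, and by Lemma 2 in the second. In the first case $d=B\sqrt d\le R^hk$, so the term $d$ in Proposition 1 is absorbed. In both cases the total is

$$O\Big(L^{O(h)}B^{3/(2h)}\,\frac{B\sqrt d}{\sqrt{\lambda_0}}\Big)=O\Big(L^{O(h)}B^{3/(2h)}\sqrt{\frac{dB}\varepsilon}\Big).$$

This is the claimed bound. Dividing $\delta$ among all randomized steps changes the logarithms only by constant factors. □

*Proof of Theorem 2.* For $t\in[1/\kappa,1]$, put $M(g)=(H(g)-tI)/2$. We work in the affine hull of $G$, adding a dummy coordinate if $G$ is a point. Since $M(g)\succeq-\frac t2I$, the second assertion of Proposition 1 applies at level $t$.

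Apply Proposition 2 once, with $a=O(L)$ and $R=O(L/\theta)$. This solves (2)–(3) to accuracy $\theta t/20$ with $(L/\theta)^C\sqrt{d/t}$ queries. The outcome is either a matrix $X$ with $F(\rho(X))\le(1+\theta/10)t$, or the bound $F_*\ge(1-\theta/10)t$.

Run this test on a geometric grid in $[1/\kappa,1]$ that contains both endpoints and has ratio at most $1+\theta/10$. Return the matrix obtained at the smallest $t$. If no matrix is obtained, then $F_*\ge1-\theta/10$, and any density matrix will do. □

## 5 A lower bound

The hard instance forces the solution to contain about $\sqrt d$ independent vectors. A trace identity will show that the queries needed for these vectors cannot be shared.

*Proof of Theorem 3.* We use real matrices. Allowing complex queries changes the count by at most a factor of two, and a complex output can be replaced by its real part.

*The instance.* Let $r=\lfloor\sqrt{d-1}\rfloor$ and $\nu=n-r$. For a large integer $\ell$, put $\tau=\ell^{-2}$ and $\gamma=4\ell^{-3/2}$. Let $\Xi$ be a $\nu$-by-$\nu$ matrix from the Gaussian orthogonal ensemble, with off-diagonal variance $1/\nu$. Let $E$ consist of the first $r$ columns of $I_\nu$, and define

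$$D=(2+2\tau)I-\Xi-EE^T,\qquad A_0=\begin{bmatrix}0&-\gamma E^T\\-\gamma E&D\end{bmatrix}.$$

Below, $\varrho$ denotes errors bounded by $(r\ell)^C/\sqrt\nu$. By the assumption on $n$, they are negligible compared with $\tau$.

With probability at least $0.99$,

$$\|\Xi\|_2\le3,\qquad D\succeq EE^T/\ell.\tag{15}$$

The first bound is standard. For the second, put $\sigma=1+1/\ell$ and let $z\sim\mathcal N(0,I/\nu)$. The Sudakov–Fernique inequality [22] gives

$$\mathbb E\,\lambda_{\max}(\Xi+\sigma EE^T)\le\mathbb E\max_{\|x\|=1}\big(2z^Tx+\sigma\|E^Tx\|^2\big)\le\sigma+\sigma^{-1}+\varrho\le2+\tau+\varrho.$$

Gaussian concentration then proves (15). On this event, $-16\tau I\preceq A_0\preceq12I$.

For a symmetric $r$-by-$r$ matrix $S$, write $S^\circ=S-(\operatorname{tr}S)I/r$. Our tuple consists of $A_0$, $I$, and a basis of the matrices $S^\circ\oplus0$. Choose $G$ so that $H(G)$ is the convex hull of

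$$\frac{A_0+16\tau I}{28}\qquad\text{and}\qquad\frac\tau{28}\big(14I+7S^\circ\oplus0\big),\quad\|S\|_2\le1.$$

Pad the tuple with zero matrices to length $d$, letting their coefficients range over $[-1,1]$. The set $G$ does not depend on $\Xi$, and $0\preceq H(g)\preceq I$ on $G$ when (15) holds.

Let $F$ be the support function of $G$, and let $X_{11}$ be the leading $r$-by-$r$ block of $X$. Then

$$28F(\rho(X))=\max\big\{\langle A_0,X\rangle+16\tau,\ \ \tau(14+7\|X_{11}^\circ\|_1)\big\}.\tag{16}$$

In particular, $F_*\ge\tau/2$. The hypotheses of Theorem 1 hold for the norm $\max_{g\in G}|g^Ty|$.

*Adaptive queries.* A query can be simulated by one product with $\Xi$. Consider any $p\le2r\ell$ adaptively chosen vectors, which we may take to be orthonormal, and put $V=[v_1,\dots,v_p]$. Conditionally on the earlier products, the compression of $\Xi$ to the unqueried subspace is still Gaussian with the same variances [18]. Hence

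$$\Xi v_t=\sum_{j<t}(z_j^Tv_t)v_j+\alpha_tv_t+z_t.$$

Here $\alpha_t\sim\mathcal N(0,2/\nu)$, and $z_t$ is the projection of a fresh $\mathcal N(0,I/\nu)$ vector onto $\{v_1,\dots,v_t\}^\perp$.

With probability at least $0.99$, all $|\alpha_t|\le\varrho$, and the Gram matrix of $[E,z_1,\dots,z_p]$ is within $\varrho$ of $I$. Put $N=[z_j^Tv_t]_{j,t}$ and $B=E^TV$. Then $N$ is strictly upper triangular, and

$$\|V^T\Xi V-N-N^T\|_2\le\varrho,\qquad N^TN+B^TB\preceq(1+\varrho)I.\tag{17}$$

*The optimal value.* First take $p=r\ell$, and let the $v_t$ be obtained by Gram–Schmidt from the columns of $E$, followed by $z_1,z_2,\dots$. Up to errors $\varrho$, the matrix $N$ is then the shift by $r$ positions, and $B=[I,0,\dots,0]$.

Split $V$ into blocks $V_1,\dots,V_\ell$ of width $r$, and put

$$Z=\frac1{\sqrt{r\ell}}\sum_{j=1}^\ell\frac{\ell+1-j}\ell V_j,\qquad Y=\begin{bmatrix}I/\sqrt r\\Z\end{bmatrix}.$$

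For scalars $x_j$ with $x_{\ell+1}=0$,

$$2\sum_jx_j^2-2\sum_jx_jx_{j+1}-x_1^2=\sum_j(x_j-x_{j+1})^2.$$

Since $\|Z\|\le1$, this identity gives $\langle Z,DZ\rangle\le3\tau+\varrho$. The off-diagonal blocks of $A_0$ contribute $-8\tau$, so $\langle Y,A_0Y\rangle\le-5\tau+\varrho$.

The density matrix $X=YY^T/\|Y\|^2$ therefore has $\langle A_0,X\rangle\le-2\tau$ and $X_{11}^\circ=0$. By (16), $F_*=\tau/2$. Any output with error at most $F_*/100$ must consequently satisfy

$$\langle A_0,X\rangle\le-\tau,\qquad\|X_{11}^\circ\|_1\le1/50.\tag{18}$$

*An arbitrary algorithm.* Suppose that an algorithm returns $X$ after $q\le r\ell$ queries; if it uses more, there is nothing to prove. By a Schur complement decomposition,

$$X=\begin{bmatrix}U\\Z\end{bmatrix}\begin{bmatrix}U\\Z\end{bmatrix}^T+(0\oplus X'),\qquad U=X_{11}^{1/2},\quad X'\succeq0.$$

Since $D\succeq0$, dropping $X'$ does not increase $\langle A_0,X\rangle$. Make $r$ further queries so that $Z=V\Omega$ for some $\Omega$, with $p=q+r$.

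Divide $N$ and $B$ in (17) by $\sqrt{1+\varrho}$. Then $N^TN+B^TB\preceq I$, and

$$V^TDV\succeq(2+\tau)I-N-N^T-B^TB\succeq Q:=(I-N)^T(I-N)+\tau I.$$

Minimizing over $\Omega$ shows that

$$\langle A_0,X\rangle\ge-17\ell^{-3}\langle X_{11},\Gamma\rangle,\qquad\Gamma=BQ^{-1}B^T.\tag{19}$$

Let $T=(I-N)^{-1}$. This matrix has unit diagonal and satisfies $NT=T-I$. Therefore

$$\operatorname{tr}\Gamma\le\|BT\|^2\le\operatorname{tr}\big(T^T(I-N^TN)T\big)=\operatorname{tr}(T+T^T-I)=p.$$

Also, for every $x$,

$$\|Bx\|^2\le\|x\|^2-\|Nx\|^2\le2\|x\|\,\|(I-N)x\|\le\ell\,x^TQx,$$

so $\Gamma\preceq\ell I$.

An algorithm with success probability $2/3$ satisfies (18), together with all the events above, with positive probability. In that case $\langle X_{11},\Gamma\rangle\le p/r+\ell/50$, and (19) gives

$$1\le17\Big(\frac p{r\ell}+\frac1{50}\Big).$$

Thus $q\ge r(\ell/26-1)$. Taking $\ell=\lfloor(200\varepsilon)^{-1/2}\rfloor$ proves (a), and taking $\ell=\lfloor\sqrt{\kappa/2}\rfloor$ proves (b). □

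## 6 Conclusions

Under the normalization of Theorem 1, convex minimization over $\operatorname{conv}W$ needs a number of queries that is sublinear in $d$ and has the Lanczos dependence on the accuracy, up to logarithms. The saving comes from using the products $A_ix$ in a search subspace, rather than keeping only the boundary points of $W$ that they produce. At the same time, the cost of a single eigenvalue problem, observed for pairs in [1], cannot persist as $d$ grows: a factor $\sqrt d$ is necessary in the worst case.

The query complexity is now determined up to logarithms at fixed small accuracy, and for the semidefinite forms of Theorem 2 at fixed small relative accuracy. We have not determined it for general $d$ and $\varepsilon$. The exponent $3/4$ arises from balancing the number of coarse requests against the number of cuts, and we do not know whether $\widetilde O(\sqrt{d/\varepsilon})$ queries always suffice. An efficient implementation of the weighted centroids is a second open question.

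## A Proof of Lemma 6

If $2p\ge n$, take $Y=J$. Otherwise, let $Q$ be an orthonormal basis for the range of $J\Omega$, where $\Omega$ is an $n$-by-$2p$ standard Gaussian matrix. Put $J_\perp=J(I-QQ^T)$.

For $p\ge4$, the range-finder bound [23, Section 10] states that, with probability at least $1-6e^{-p}$,

$$\|J_\perp\|_2\le C\sigma_{p+1}(J)+\frac C{\sqrt p}\Big(\sum_{j>p}\sigma_j(J)^2\Big)^{1/2}\le C\sqrt{\frac{\operatorname{tr}E}p}.$$

Condition on this event. With an independent $n$-by-$p$ standard Gaussian matrix $Z$, set

$$Y=[JQ,\ J_\perp Z/\sqrt p].$$

For $\|B\|_2\le1$, let $S=J_\perp^TBJ_\perp$. Then

$$\|S\|\le\frac{C\operatorname{tr}E}{\sqrt p},\qquad\|S\|_2\le\frac{C\operatorname{tr}E}p,\qquad\langle YY^T-E,B\rangle=\frac1p\sum_{j=1}^p\big(z_j^TSz_j-\operatorname{tr}S\big).$$

By the Hanson–Wright inequality [22], with probability at least $1-2e^{-u}$, the last expression has absolute value at most

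$$C\Big(\|S\|\sqrt{\frac up}+\|S\|_2\frac up\Big)\le C\Big(\frac{\sqrt u}p+\frac u{p^2}\Big)\operatorname{tr}E.$$

Take $u=\log(4(N+1)/\delta)$ and apply a union bound to the $N$ given matrices and $B=I$. The stated choice of $p$ gives both conclusions. □
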